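# The optimal number of retractions for projection-free optimization on convex sets with Hölder smooth boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short orthographic retractions, combined with the Short Step Chain (SSC) procedure of Rinaldi and Zeffiro, find an $\varepsilon$-stationary point of a smooth non convex function with $O(\varepsilon^{-2})$ gradients on any convex body with $C^1$ boundary. The number of retractions between two gradients is only known to be finite. We determine how many retractions are needed when the normal to the boundary is $\alpha$-Hölder continuous.

The SSC takes $\Theta(\varepsilon^{-(1+\alpha)/\alpha})$ steps in the worst case. We describe a different chain which keeps the $O(\varepsilon^{-2})$ gradients and needs only $O(\varepsilon^{-4(1+\alpha)/(1+3\alpha)})$ retractions. Our main result is that this bound is optimal in high dimension, even for randomized methods with full knowledge of the objective.

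## 1 Introduction

Retractions are a cheap substitute for projections when the feasible set has a smooth boundary. A method moves along the tangent hyperplane, and then recovers feasibility by intersecting the set with a line (see, e.g., [1], [3], [14]). Rinaldi and Zeffiro [20] showed that this approach works on every convex body with $C^1$ boundary. Their Short Orthographic Retractions (SOR) satisfy a sufficient slope condition, and their SSC procedure chains these steps without updating the gradient. The resulting number of gradients does not depend on the regularity of the boundary.

The cost of a rough boundary is thus moved inside the chains, whose termination is proved in [20] by compactness. In this paper we ask how large this cost is, and how much of it can be avoided. We assume that the unit normal is $\alpha$-Hölder with constant $H$, as happens for the $\ell_p$ ball with $1<p\le 2$ and $\alpha=p-1$. Let $L$ be the Lipschitz constant of the gradient, $G$ a bound on its norm, and $\Delta$ the initial objective gap. The answer depends on the ratio

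$$\kappa=\frac{GH}{L^{\alpha}\varepsilon^{1-\alpha}}. \tag{1.1}$$

For $\alpha<1$ and $\varepsilon\to0$, the SSC with SOR directions takes of the order of $L\Delta\varepsilon^{-2}\kappa^{1/\alpha}$ steps in the worst case. We give a method with $O(L\Delta\varepsilon^{-2})$ gradients and

$$O\left(\frac{L\Delta}{\varepsilon^{2}}\,\kappa^{\frac{2}{1+3\alpha}}\right)$$

retractions. We then prove that the dependence on both $\varepsilon$ and $H$ is optimal in high dimension, among all methods which access the set through line intersections and normals. For instance, the exponent of $1/\varepsilon$ drops from $3$ to $12/5$ when $\alpha=1/2$, and from $11$ to $44/13$ when $\alpha=1/10$. It is always smaller than $4$.

Later work on the SSC deals with Frank-Wolfe variants on polytopes [21] and with product domains [4]. For retraction methods, $O(\varepsilon^{-2})$ bounds are known under Lipschitz type conditions corresponding to $\alpha=1$ [3], [5]. The exponent $(1+\alpha)/\alpha$ is the usual one for non convex functions with Hölder gradient [8]. Subgradient methods for weakly convex problems do not use smoothness, and get close to an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ iterations [10], [16]. For convex objectives, smoothness of the set is exploited through gauges in [15], while [12] and [19] give lower bounds for linear minimization oracles on smooth sets. We know of no earlier result giving the optimal exponent for non convex objectives and $0<\alpha<1$.

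Our upper bound builds on known ideas. These are the optimal methods for convex functions with Hölder gradient [11], [18], their use on convex subproblems of a non convex problem [6], and acceleration in a fixed tangent space [9]. The halving of the radius in our chain plays the role of recursive regularization [2].

The lower bound is the main new step. It uses the maximum function of [17], smoothing by infimal convolution as in [13], and the random rotation argument of [7]. When $\alpha=1$, related unconstrained bounds are obtained by adding many hard blocks [22]. This is not suitable for $\alpha<1$, since adding $N$ blocks can multiply the Hölder constant by $N^{(1-\alpha)/2}$. We use instead a single maximum, whose offsets change as the coordinates are discovered.

The paper is organized in this way. Section 2 fixes the notation and the oracle. Section 3 counts the steps of the SSC with SOR directions. Section 4 introduces the new chain and proves its convergence properties, and Section 5 gives the matching lower bound. Two technical proofs are deferred to the appendix.

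## 2 Notation and preliminaries

Our problem is

$$\min\{f(x)\mid x\in\Omega\}, \tag{2.1}$$

where $\Omega$ is a compact convex subset of a Euclidean space, with nonempty interior and $C^1$ boundary. The outward unit normal $J$ satisfies, for some $\alpha\in(0,1]$,

$$\|J(x)-J(y)\|\le H\|x-y\|^{\alpha}\quad\text{for all }x,y\in\partial\Omega. \tag{2.2}$$

On $\Omega$ the gradient $\nabla f$ is $L$-Lipschitz and has norm at most $G$. Given a starting point $x_0\in\Omega$, we set $\Delta=f(x_0)-\min_\Omega f$. We write $\hat c=c/\|c\|$ and $[1:T]=\{1,\dots,T\}$, and we denote by $\bar B_r(x)$ the closed ball. The symbol $C_\alpha$ stands for constants depending only on $\alpha$.

With $N_\Omega(x)$ the normal cone, let $\pi_x(g)=\operatorname{dist}(g,N_\Omega(x))$. This is the norm of the projection of $g$ on the tangent cone, and it bounds $\langle g,\hat d\rangle$ for every feasible direction $d$ [20, Proposition 2.2]. A point $x\in\Omega$ is *$\varepsilon$-stationary* if $\pi_x(-\nabla f(x))\le\varepsilon$.

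The *boundary oracle* receives a line. If the line meets $\Omega$, it returns the endpoints of the intersection and the normals there. Otherwise it reports that the intersection is empty. One call gives a maximal feasible stepsize. One call also gives the *orthographic retraction* at $b\in\partial\Omega$ of a vector $u\perp J(b)$, that is

$$P(b,u)=b+u-h_b(u)J(b),\qquad h_b(u)=\min\{t\mid b+u-tJ(b)\in\Omega\}.$$

The next lemma is proved in Section 7.1.

**Lemma 2.1.** *Let $\rho=\frac12(2H)^{-1/\alpha}$ and $b\in\partial\Omega$. On the ball $\{u\perp J(b)\mid\|u\|\le\rho\}$ the function $h_b$ is well defined, convex and differentiable, with $h_b(0)=0$, $\nabla h_b(0)=0$, $\|\nabla h_b\|\le1$ and*

$$J(b)+\nabla h_b(u)=\frac{J(P(b,u))}{\langle J(P(b,u)),J(b)\rangle}\in N_\Omega(P(b,u)), \tag{2.3}$$

$$\|\nabla h_b(u)-\nabla h_b(v)\|\le4H\|u-v\|^\alpha. \tag{2.4}$$

We also need the following known property of the fast gradient method (see [11], [18]).

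**Proposition 2.1.** *Let $q$ be convex on a Euclidean ball of radius $R$, with $\|\nabla q(u)-\nabla q(v)\|\le K\|u-v\|^\alpha$. Given $\delta>0$, the fast gradient method finds a point of the ball where $q$ is within $\delta$ of its minimum on the ball. It uses at most*

$$C_\alpha\left(1+\left(KR^{1+\alpha}/\delta\right)^{\frac{2}{1+3\alpha}}\right)$$

*evaluations of $q$ and $\nabla q$, all at points of the ball.*

## 3 Short orthographic retractions

### 3.1 The SSC procedure with SOR directions

We recall the method of [20, Sections 4.2 and 6.3]. Fix $\tau\in(0,1)$ and $\hat\nu\in(0,1]$, and let $y\in\Omega$ with $\pi_y(g)>0$. If $y$ is an interior point or $\langle g,J(y)\rangle<0$, the selected direction is $d=g$.

Otherwise let $g_\Omega$ be the component of $g$ orthogonal to $J(y)$, so that $\|g_\Omega\|=\pi_y(g)$. The direction is then a chord

$$d=P(y,\lambda g_\Omega)-y,\qquad \hat\nu\min(1,\bar\nu)\le\lambda\le\bar\nu.$$

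Here the shrinking coefficient $\bar\nu$ is the supremum of the values of $\lambda$ for which

$$\langle g,\hat d\rangle\ge\tau\,\pi_y(g). \tag{3.1}$$

The SSC starts from $y_0=x_k$ with $g=-\nabla f(x_k)$. It returns $y_j$ if $\pi_{y_j}(g)=0$. Otherwise it selects a direction $d_j$ and considers the set

$$\Omega_j=\left\{y\ \middle|\ L\|y-x_k\|^2\le\langle g,y-x_k\rangle,\ \ L\|y-x_k\|\le\langle g,\hat d_j\rangle\right\}. \tag{3.2}$$

If $y_j\notin\Omega_j$, it returns $y_j$. If $y_j\in\Omega_j$, then $y_{j+1}$ is the last point of $\Omega\cap\Omega_j$ on the ray from $y_j$ along $d_j$. This point is returned if it is also the last point of $\Omega_j$ on the ray, and otherwise the chain continues. The returned point is $x_{k+1}$.

All the selected directions satisfy (3.1), and all the chains are finite [20, Proposition 6.5 and Lemma 6.2]. Moreover, by [20, Corollary 4.1 and Remark 4.1], some point $y$ visited in the first $k$ chains satisfies

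$$\pi_y(-\nabla f(y))\le(1+1/\tau)\sqrt{2L\Delta/k}. \tag{3.3}$$

### 3.2 Number of steps

We first bound the total number of steps. The estimate on $\bar\nu$ in the proof is of the kind given in [20, Remark 8.1].

**Proposition 3.1.** *The SSC with SOR directions visits an $\varepsilon$-stationary point within*

$$C\left(1+\frac{(1+L)\Delta}{\varepsilon^2}+\frac{(GH)^{1/\alpha}\Delta}{\varepsilon^{(1+\alpha)/\alpha}}\right)$$

*steps, counted over all the chains, where $C$ depends only on $\alpha,\tau,\hat\nu$.*

*Proof.* By (3.3) we only need to consider $O(1+L\Delta/\varepsilon^2)$ chains. Every step except the last of its chain is maximal for $\Omega$, and a maximal step along $g$ cannot be followed in the same chain by another step along $g$. It therefore suffices to count the maximal steps along chords which start from a point $y_j$ that is not $\varepsilon$-stationary.

For such a step let $p=\pi_{y_j}(g)$. We have

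$$\varepsilon<p+L\|y_j-x_k\|\le p+\langle g,\hat d_j\rangle\le2p,$$

where the first inequality uses the Lipschitz continuity of $\nabla f$ and the second uses $y_j\in\Omega_j$.

Let $s=((1-\tau)p/(8GH))^{1/\alpha}$, so that $s\le\rho$, and let $h=h_{y_j}(s\hat g_\Omega)$. By (2.4), $2Gh\le8GHs^{1+\alpha}=(1-\tau)ps$. The chord $d=P(y_j,s\hat g_\Omega)-y_j$ then satisfies

$$\langle g,d\rangle\ge ps-Gh\ge\tau p(s+h)\ge\tau p\|d\|,$$

whence $\bar\nu p\ge s$. A maximal step has length at least $\lambda p\ge\hat\nu\min(p,s)$. By (3.1) it increases $\langle g,\cdot\rangle$ by at least $\tau\hat\nu\,p\min(p,s)$, with $p>\varepsilon/2$.

On the other hand, the descent lemma and the first inequality in (3.2) give

$$\langle g,x_{k+1}-x_k\rangle\le2(f(x_k)-f(x_{k+1})).$$

Thus the increases sum to at most $2\Delta$ over all the chains, and the bound follows. ∎

The last term cannot be improved, even if the objective is linear and the longest admissible chord is always selected.

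**Proposition 3.2.** *Fix $\alpha\in(0,1)$, $\tau$, $\hat\nu$ and $L>0$. For a sequence of values $\varepsilon\to0$ there are instances of (2.1) in $\mathbb R^3$, with $f$ linear and $H,G,\Delta$ bounded, on which the SSC with $\lambda=\bar\nu$ takes at least $c\,\varepsilon^{-(1+\alpha)/\alpha}$ steps to visit an $\varepsilon$-stationary point. The constant $c>0$ does not depend on $\varepsilon$.*

*Proof.* For $B>0$ consider

$$\Omega=\left\{z\in\mathbb R^3\ \middle|\ \frac{|z_1|^{1+\alpha}}{1+\alpha}+\frac{\operatorname{dist}(z_2,[0,B])^2}{2}+\frac{z_3^2}{2}\le\frac12\right\}.$$

The gradient of the defining function is $\alpha$-Hölder on $\Omega$ and bounded away from zero on $\partial\Omega$, uniformly in $B$. Hence (2.2) holds with $H$ independent of $B$.

Take a small $a>0$ and a boundary point $y=(a,z_2,z_3)$ with $z_2\in[0,B]$ and $z_3>0$. Then $J(y)=(\sin\theta,0,\cos\theta)$, with $\tan\theta=a^\alpha/z_3$. Let $f=-\langle g,\cdot\rangle$ with $g=(0,\beta,1)$, where $\beta>0$ solves

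$$\frac{\beta^2}{\sqrt{(\sin^2\theta+\beta^2)(\tan^2\theta+\beta^2)}}=\tau. \tag{3.4}$$

The left side increases strictly from $0$ to $1$ with $\beta$. So $\beta$ is unique and continuous in $a$, and $\beta/\theta\to\sqrt{\tau/(1-\tau)}$ as $a\to0$. We have $p:=\pi_y(g)=\sqrt{\sin^2\theta+\beta^2}$.

Set $\lambda=2a/\tan\theta$, $\ell=\lambda\beta$ and

$$d=\lambda\left(g-J(y)/\cos\theta\right)=(-2a,\ell,0).$$

If $z_2+\ell\le B$, then $y+d\in\partial\Omega$ and $\langle J(y+d),J(y)\rangle=\cos2\theta>0$. Therefore $y+d=P(y,\lambda g_\Omega)$. By (3.4) this chord satisfies (3.1) with equality. Its midpoint is in the interior of $\Omega$, so by convexity $h_y(\lambda' g_\Omega)/\lambda'>h_y(\lambda g_\Omega)/\lambda$ for $\lambda'>\lambda$. The corresponding chords violate (3.1), and hence $\lambda=\bar\nu$.

By symmetry, maximal steps starting from $x_0=(a,0,z_3)$ generate the zig-zag

$$y_j=((-1)^ja,\ j\ell,\ z_3),\qquad j\ell\le B.$$

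It remains to ensure that the sets (3.2) do not interrupt it. Since $p\asymp a^\alpha$ and $\ell\asymp a$, the continuous function $\tau p/(L\ell)$ tends to infinity as $a\to0$. Along a sequence $a\to0$ it is therefore an even integer $2m$.

For large $m$ we have $\|y_j-y_0\|<2m\ell=\tau p/L$ if $j<2m$, with equality if $j=2m$. Moreover $\langle g,y_j-y_0\rangle\ge\tau p\|y_j-y_0\|$, because every chord has slope $\tau p$. Thus $y_1,\dots,y_{2m-1}$ satisfy both inequalities in (3.2) strictly, and the chain returns exactly $y_{2m}$. The following chains repeat the same pattern.

Finally take $B=1/\theta$, so that $\Delta$ is bounded, and $\varepsilon=p/2$. The method takes at least $\lfloor B/\ell\rfloor\asymp\varepsilon^{-(1+\alpha)/\alpha}$ steps through points with $\pi_{y_j}(g)=2\varepsilon$. ∎

## 4 A first order method with tangent space chains

In the example above the SOR chords have length of order $\varepsilon^{1/\alpha}$, while the linearized objective is accurate up to distances of order $\varepsilon/L$. We now look for a steep chord directly at this larger scale. Throughout the section we assume

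$$2H(\varepsilon/L)^\alpha\le1, \tag{4.1}$$

which holds for small $\varepsilon$ and can always be enforced by increasing $L$.

### 4.1 The TSC procedure

Let $b\in\partial\Omega$ and $\langle g,J(b)\rangle\ge0$. For $u\perp J(b)$ with $\|u\|\le\rho$ define

$$q(u)=-\langle g,P(b,u)-b\rangle=\langle g,J(b)\rangle h_b(u)-\langle g,u\rangle. \tag{4.2}$$

By Lemma 2.1, $q$ is convex and $\nabla q$ is $\alpha$-Hölder with constant $K=4H\|g\|$. One retraction gives both $q(u)$ and $\nabla q(u)$. By (2.3) the vector $g+\nabla q(u)=\langle g,J(b)\rangle(J(b)+\nabla h_b(u))$ belongs to the normal cone at $P(b,u)$, so that

$$\pi_{P(b,u)}(g)\le\|\nabla q(u)\|. \tag{4.3}$$

The Tangent Space Chain (TSC) uses the radii and slopes

$$r=\frac{\varepsilon}{72L},\qquad r_i=2^{-i}r,\qquad\sigma_i=\frac\varepsilon4\left(1-2^{-1-i\alpha/2}\right).$$

Notice that $r\le\rho$ by (4.1), and that $\sigma_i$ increases from $\varepsilon/8$ to $\varepsilon/4$.

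> **Algorithm 1: TSC$(\bar x,g)$**
>
> **Phase I**
>
> 1. If $\|g\|\le\varepsilon$, return $\bar x$ marked as final.
> 2. Let $b$ be the last feasible point of the segment $[\bar x,\bar x+r\hat g]$. If $b=\bar x+r\hat g$, return $b$.
> 3. Define $q$ by (4.2), and set $u=0$, $i=0$.
>
> **Phase II**
>
> 4. With the fast gradient method, find $v$ minimizing $q$ on $\bar B_{r_i}(u)$ up to an error $(\sigma_{i+1}-\sigma_i)r_i$.
> 5. (*Success.*) If $q(v)\le q(u)-\sigma_ir_i$, set $u=v$; then return $P(b,u)$ if $i=0$, and go to Step 4 if $i>0$.
> 6. (*Failure.*) If $Kr_i^\alpha\le\varepsilon/4$, return $P(b,u)$ marked as final. Otherwise set $i=i+1$ and go to Step 4.

The outer method sets $x_{k+1}=\mathrm{TSC}(x_k,-\nabla f(x_k))$ until a point is marked as final. In Step 3 we have $b\in\partial\Omega$ and $\langle g,J(b)\rangle\ge0$, since $g$ is not a feasible direction at $b$. The balls in Step 4 are taken in the hyperplane $J(b)^\perp$.

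**Lemma 4.1.** *Let $g=-\nabla f(\bar x)$. The TSC makes at most $C_\alpha(1+\kappa^{2/(1+3\alpha)})$ calls to the boundary oracle. If its output $y$ is marked as final, then $y$ is $\varepsilon$-stationary. Otherwise*

$$f(y)\le f(\bar x)-\frac{\varepsilon^2}{1152L}. \tag{4.4}$$

*Proof.* After a failure at level $i$ we have

$$\min_{\bar B_{r_i}(u)}q\ \ge\ q(v)-(\sigma_{i+1}-\sigma_i)r_i\ >\ q(u)-\sigma_{i+1}r_i. \tag{4.5}$$

Two successes at level $i+1$ would decrease $q$ by at least $2\sigma_{i+1}r_{i+1}=\sigma_{i+1}r_i$ without leaving $\bar B_{r_i}(u)$, contradicting (4.5). Hence there is at most one success at each level.

It follows that the balls used at level $i\ge1$ stay within distance $r_1+\dots+r_{i-1}+2r_i=r$ of the origin, so that Lemma 2.1 applies to them. Since $\|\nabla h_b\|\le1$, we also get $\|y-\bar x\|\le3r$.

Step 4 is executed at most twice per level, and there are at most $C_\alpha\log(2+\kappa)$ levels. Moreover

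$$\frac{Kr_i^{1+\alpha}}{(\sigma_{i+1}-\sigma_i)r_i}\le C_\alpha\,\kappa\,2^{-i\alpha/2}.$$

The bound on the number of calls follows from Proposition 2.1 by summing a geometric series. We now distinguish two cases.

**Case 1:** $y$ is not final. Then $\langle g,y-\bar x\rangle\ge\varepsilon r/8$, both in Step 2 and in Step 5. By the descent lemma

$$f(y)\le f(\bar x)-\frac{\varepsilon r}{8}+\frac{9Lr^2}{2}=f(\bar x)-\frac{\varepsilon r}{16},$$

which is (4.4).

**Case 2:** $y$ is final. There is nothing to prove if it is returned in Step 1. In Step 6, a move of length $r_i$ along $-\nabla q(u)$ decreases $q$ by at least $r_i\|\nabla q(u)\|-Kr_i^{1+\alpha}$. Comparing with (4.5) we obtain $\|\nabla q(u)\|\le\sigma_{i+1}+Kr_i^\alpha\le\varepsilon/2$. Therefore

$$\pi_y(-\nabla f(y))\le\pi_y(g)+L\|y-\bar x\|\le\varepsilon/2+3Lr\le\varepsilon,$$

where the second inequality uses (4.3). ∎

### 4.2 Convergence properties

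Since (4.4) can hold at most $1152L\Delta/\varepsilon^2$ times, Lemma 4.1 gives our upper bound.

**Proposition 4.1.** *Under (4.1), the method with TSC returns an $\varepsilon$-stationary point after at most $1+1152L\Delta/\varepsilon^2$ gradient evaluations and at most*

$$C_\alpha\left(1+\frac{L\Delta}{\varepsilon^2}\right)\left(1+\kappa^{\frac{2}{1+3\alpha}}\right)$$

*calls to the boundary oracle. For fixed $L,G,H,\Delta$ the number of calls is $O(\varepsilon^{-4(1+\alpha)/(1+3\alpha)})$.*

Neither the dimension nor the diameter of $\Omega$ appears in this bound. In particular it applies to the elongated sets of Proposition 3.2. Restarts give faster rates under a global Kurdyka-Łojasiewicz (KL) inequality.

**Corollary 4.1.** *Let $\alpha<1$. Assume that for some $\theta\in(0,\frac12]$ and $\gamma>0$*

$$f(x)-\min_\Omega f\le\big(\gamma\,\pi_x(-\nabla f(x))\big)^{\frac1{1-\theta}}\quad\text{for all }x\in\Omega.$$

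*Then an $\varepsilon$-stationary point can be found with*

$$O\left(\varepsilon^{-\frac{1-2\theta}{1-\theta}-\frac{2(1-\alpha)}{1+3\alpha}}\right)$$

*calls to the boundary oracle. The number of gradients is $O(\log\frac1\varepsilon)$ if $\theta=\frac12$, and $O(\varepsilon^{-(1-2\theta)/(1-\theta)})$ otherwise.*

*Proof.* Fix $\varepsilon_0$ satisfying (4.1). Run the method with tolerances $\varepsilon_j=2^{-j}\varepsilon_0$, each time starting from the previous output. For $j\ge1$ the initial gap is at most $(2\gamma\varepsilon_j)^{1/(1-\theta)}$. It then suffices to sum the bounds of Proposition 4.1 up to the first $j$ with $\varepsilon_j\le\varepsilon$. ∎

## 5 A matching lower bound

We first construct a function whose coordinates can only be discovered one at a time, and whose gradient is large until the last one is found. We then place this function in the boundary of a convex body.

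### 5.1 A maximum with moving offsets

Let $M,T$ be positive integers. We use three $C^1$ functions of one variable. The first two are

$$\chi(t)=\begin{cases}1&t\le1,\\ 1-(t-1)^2/2&1\le t\le2,\\ (3-t)^2/2&2\le t\le3,\\ 0&t\ge3,\end{cases}\qquad\quad w(t)=\tfrac12\operatorname{dist}(t,[-1,3])^2.$$

Notice that $-1\le\chi'\le0$ and

$$\chi'(t)^2\le2\chi(t),\quad\text{with equality for }t\ge2. \tag{5.1}$$

The third is the odd function $\zeta$ whose derivative equals $1$ on $[0,3M]$, equals $0$ on $[4M,\infty)$, and is affine in between. In particular $|\zeta|\le4M$.

For $u\in\mathbb R^T$ we define

$$\Phi(u)=\max_{j\in[1:T]}\Phi_j(u),\qquad\Phi_j(u)=-M\zeta(u_j)+\sum_{i=j}^T\chi(u_i)+\sum_{i=1}^Tw(u_i).$$

For $j\le k$ we have

$$\Phi_j(u)-\Phi_k(u)=\sum_{i=j}^{k-1}\chi(u_i)-M\big(\zeta(u_j)-\zeta(u_k)\big). \tag{5.2}$$

Near the origin, $\Phi$ is a maximum of linear functions with decreasing offsets, as in [17]. The difference is that a coordinate stops contributing to the offsets once it reaches the value $3$.

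The functions $M\zeta'$ and $\chi'$ are 1-Lipschitz and vary on non overlapping intervals, and $w$ is convex. Hence $\Phi+\frac12\|\cdot\|^2$ is convex. A subgradient $\xi\in\partial\Phi(u)$ is a convex combination $\sum_j\lambda_j\nabla\Phi_j(u)$ over the indices attaining the maximum, which we call *active*. With $\Lambda_i=\sum_{j\le i}\lambda_j$, its components are given by

$$-\xi_i=M\lambda_i\zeta'(u_i)+\Lambda_i|\chi'(u_i)|-w'(u_i). \tag{5.3}$$

When $u_i\le3$ we have $w'(u_i)\le0$, so there is no cancellation in (5.3).

**Lemma 5.1.** *Let $\xi\in\partial\Phi(u)$ and $Q(u)=\sum_{i=1}^T(\chi(u_i)+w(u_i))$. Then*

$$\|\xi-\nabla Q(u)\|\le5M. \tag{5.4}$$

*If moreover $u_T\le2$, then*

$$\|\xi\|\ge\sqrt M/25. \tag{5.5}$$

*Proof.* If $j$ is active, then $\Phi_j(u)\ge\Phi_1(u)$, and (5.2) gives $\sum_{i<j}\chi(u_i)\le8M^2$. By (5.1)

$$\|\nabla\Phi_j(u)-\nabla Q(u)\|^2\le M^2+\sum_{i<j}\chi'(u_i)^2\le17M^2,$$

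and (5.4) follows by taking convex combinations.

To prove (5.5), let $m$ be the first index with $\Lambda_m\ge\frac12$, and let $S=\{j\ge m\mid\lambda_j>0\}$. The indices in $S$ are active, and their total weight is at least $\frac12$. Thus one of the following three cases occurs.

**Case 1:** $u_j>\frac52$ for some $j\in S$. Let $k>j$ be the first index with $u_k\le2$, which exists because $u_T\le2$. Since $j$ is active, (5.2) gives $\sum_{i=j}^{k-1}\chi(u_i)\ge M/2$. Each index with a nonzero term in this sum has $2<u_i<3$ and $\Lambda_i\ge\frac12$. Therefore

$$\|\xi\|^2\ge\frac14\sum_{i=j}^{k-1}\chi'(u_i)^2=\frac12\sum_{i=j}^{k-1}\chi(u_i)\ge\frac M4,$$

where the first inequality uses (5.3) and the equality uses (5.1).

**Case 2:** the set $S_-=\{j\in S\mid u_j<-2\}$ has weight at least $\frac14$. Let $j\in S_-$. If $u_j\ge-3M$, then (5.3) gives $\xi_j^2\ge(M\lambda_j+1)^2\ge4M\lambda_j$. If $u_j<-3M$, it gives $\xi_j^2\ge(3M-1)^2\ge4M\lambda_j$. Summing over $S_-$ we obtain $\|\xi\|^2\ge M$.

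**Case 3:** the set $S_+=\{j\in S\mid-2\le u_j\le\frac52\}$ has weight at least $\frac14$. Let $j$ and $k$ be its first and last elements. Both are active, and $\chi(u_i)\ge\frac18$ for $i\in S_+$. By (5.2)

$$\frac{|S_+|-1}{8}\le\sum_{i=j}^{k-1}\chi(u_i)=M(u_j-u_k)\le\frac{9M}2,$$

so that $|S_+|\le37M$. By (5.3) and the Cauchy-Schwarz inequality,

$$\|\xi\|^2\ge M^2\sum_{i\in S_+}\lambda_i^2\ge\frac{M^2}{16|S_+|}\ge\frac{M}{592}.$$

In all the cases (5.5) holds. ∎

We now smooth and rescale $\Phi$. Assume $M^2\le T$, and set

$$\mu=\frac1{16M^2},\qquad s=\frac1{\sqrt T},\qquad\eta=\frac{s}{8M},\qquad A=s^{1-\alpha}M^{1+\alpha}.$$

We define

$$E(u)=\min_{v\in\mathbb R^T}\left\{\Phi(v)+\frac{\|v-u\|^2}{2\mu}\right\},\qquad F(y)=s^2\big(E(y/s)-E(0)\big).$$

The following properties are derived from Lemma 5.1 in Section 7.2.

**Lemma 5.2.** *The function $F$ is of class $C^1$, and $F+\|\cdot\|^2$ is convex. For all $y,y'\in\mathbb R^T$ and $k\in[1:T]$:*

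1. *$\|\nabla F(y)-\nabla F(y')\|\le48A\|y-y'\|^\alpha+2\|y-y'\|$;*
2. *$\|(1+\mu)\nabla F(y)-y\|\le8$;*
3. *if $|y_T|<\eta$, then $\|\nabla F(y)\|\ge\frac1{25}\sqrt{M/T}$;*
4. *if $|y_i|<\eta$ for all $i\ge k$, then $F(y)=F(y_1,\dots,y_k,0,\dots,0)$.*

### 5.2 The feasible sets

We work in $\mathbb R^n\times\mathbb R$, with the fixed objective

$$f(x,z)=z-\|x\|^2. \tag{5.6}$$

Let $\omega(z)=-z+\frac12\max(z-400,0)^2$. For a matrix $U\in\mathbb R^{n\times T}$ whose nonzero columns are orthonormal, we define

$$\psi_U(x,z)=F(U^\top x)+\|x\|^2+\omega(z),\qquad\Omega_U=\{(x,z)\mid\psi_U(x,z)\le0\}.$$

On the part of $\partial\Omega_U$ where $z\le400$, the objective coincides with $F(U^\top x)$.

**Lemma 5.3.** *The set $\Omega_U$ is a convex body with $0\in\Omega_U\subset\bar B_{500}(0)$. It satisfies (2.2) with constant $C_0(1+A)$, where $C_0\ge1000$ is an absolute constant. If $U^\top U=I$ and $(x,z)$ is $\varepsilon$-stationary for (5.6) with $\varepsilon\le\frac12$, then*

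$$\|\nabla F(U^\top x)\|\le102\,\varepsilon. \tag{5.7}$$

*Proof.* The function $\psi_U$ is convex, being the sum of the convex functions $F(U^\top x)+\|U^\top x\|^2$, $\|x\|^2-\|U^\top x\|^2$ and $\omega(z)$. It vanishes at the origin. Integrating property 2 of Lemma 5.2 along rays we get

$$\|x\|^2-8\|x\|\le F(U^\top x)+\|x\|^2\le\tfrac32\|x\|^2+8\|x\|. \tag{5.8}$$

Since $\omega\ge-401$ and the left side is at least $-16$, the points of $\Omega_U$ satisfy $\|x\|\le25$ and $-16\le z\le430$.

We have $\psi_U(0,400)=-400$, and all of $\Omega_U$ is within distance $500$ of $(0,400)$. By convexity, $\|\nabla\psi_U\|\ge\frac12$ on $\partial\Omega_U$. By property 1, the normals at two boundary points at distance $t$ then differ by at most $4(48At^\alpha+5t)$. As $t\le1000$, this proves (2.2).

Let now $(x,z)$ be $\varepsilon$-stationary, and let $y=U^\top x$. There is a multiplier $m\ge0$, equal to zero if the point is interior, such that

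$$\|mU\nabla F(y)+2(m-1)x\|\le\varepsilon,\qquad|1+m\,\omega'(z)|\le\varepsilon. \tag{5.9}$$

Since $\omega'\ge-1$, the second inequality implies $m\ge1-\varepsilon\ge\frac12$ and $\omega'(z)<0$. In particular the point is on the boundary.

**Case 1:** $m\le1+\varepsilon$. The first inequality in (5.9) gives $m\|\nabla F(y)\|\le\varepsilon+2\varepsilon\|x\|\le51\varepsilon$, which implies (5.7).

**Case 2:** $m>1+\varepsilon$. Then $-1<\omega'(z)<0$, that is $400<z<401$. Hence $F(y)+\|x\|^2=-\omega(z)\ge400$, and (5.8) gives $\|x\|>12$. Let $t=2(m-1)/m>0$ and $x_\perp=x-Uy$. Dividing the first inequality in (5.9) by $m$ we obtain

$$\|\nabla F(y)+ty\|^2+t^2\|x_\perp\|^2\le\varepsilon^2.$$

If $\|y\|\ge8$, then $\langle\nabla F(y),y\rangle\ge0$ by property 2, and so $\|\nabla F(y)\|\le\varepsilon$. If $\|y\|<8$, then $\|x_\perp\|^2>80>\|y\|^2$, and so

$$\|\nabla F(y)\|\le\|\nabla F(y)+ty\|+t\|x_\perp\|\le2\varepsilon.$$

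Thus (5.7) holds in this case too. ∎

### 5.3 Optimality of the TSC

We consider arbitrary, possibly randomized, methods which know the objective and all the constants, and which access $\Omega$ only through the boundary oracle. We can now state the main result.

**Proposition 5.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $\alpha\in(0,1]$, $H\ge C$ and $0<\varepsilon\le c$, with $2H\varepsilon^\alpha\le1$, and let $n$ be large enough. For every method making at most*

$$c\,H^{\frac2{1+3\alpha}}\,\varepsilon^{-\frac{4(1+\alpha)}{1+3\alpha}} \tag{5.10}$$

*calls, there is a convex body $\Omega\subset\mathbb R^{n+1}$ satisfying (2.2), with $0\in\Omega\subset\bar B_{500}(0)$, on which the method returns an $\varepsilon$-stationary point of (5.6) with probability at most $\frac12$.*

*Proof.* We first choose the parameters. Let $\varepsilon_1=2600\varepsilon$ and $H_1=H/(3C_0)$. For suitable $c,C$ we have $\varepsilon_1\le1\le H_1$. Set

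$$M=\left\lfloor(H_1\varepsilon_1^{\alpha-1})^{\frac2{1+3\alpha}}\right\rfloor\ge1,\qquad T=\left\lfloor M/\varepsilon_1^2\right\rfloor\ge\frac{M}{2\varepsilon_1^2}.$$

Since $H_1\varepsilon_1^\alpha\le1$, we have $M\le\varepsilon_1^{-2}$ and thus $M^2\le T$. Moreover

$$A\le\sqrt2\,\varepsilon_1^{1-\alpha}M^{\frac{1+3\alpha}2}\le\sqrt2H_1.$$

Hence $C_0(1+A)\le H$, and all the sets $\Omega_U$ satisfy (2.2). For $c$ small enough the quantity (5.10) is less than $T$, so we may assume that the method makes exactly $T-1$ calls.

Let $U$ have uniformly random orthonormal columns $a_1,\dots,a_T$. We have $\frac1{25}\sqrt{M/T}\ge104\varepsilon$. By (5.7) and property 3 of Lemma 5.2, every $\varepsilon$-stationary point $(x,z)$ of $\Omega_U$ therefore satisfies

$$|\langle a_T,x\rangle|\ge\eta. \tag{5.11}$$

Let $U_k$ be obtained from $U$ by replacing the columns after the $k$-th with zero. Fix the random seed of the method, and consider an auxiliary run in which the $k$-th call is answered using the set $\Omega_{U_k}$. For $k<T$ let $V_k$ be the linear span of the $k$-th queried line, and let $V_T$ be the span of the output. Each $V_k$ has dimension at most $2$ and depends only on $a_1,\dots,a_{k-1}$.

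Conditionally on these vectors, each $a_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement. The expected squared norm of the projection of $(a_i,0)$ on $V_k$ is thus at most $2/(n-T)$. We apply Markov's inequality and a union bound over the at most $T^2$ pairs $(i,k)$. If $n\ge T+10^6T^2/\eta^2$, then with probability at least $\frac12$

$$|\langle a_i,x\rangle|<\eta\quad\text{for all }1\le k\le i\le T\text{ and }(x,z)\in V_k\cap\bar B_{500}(0). \tag{5.12}$$

Assume (5.12). By property 4, the functions $\psi_U$ and $\psi_{U_k}$ coincide near every point of $V_k\cap\bar B_{500}(0)$. Both $\Omega_U$ and $\Omega_{U_k}$ are contained in $\bar B_{500}(0)$, so they give the same answer to the $k$-th call. By induction on $k$, the auxiliary run coincides with the run of the method on $\Omega_U$. By (5.12) with $k=T$, its output is either infeasible or violates (5.11).

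For every seed, the probability of success with respect to $U$ is therefore at most $\frac12$. By Fubini's theorem, for some $U$ the probability of success with respect to the seed is at most $\frac12$. ∎

On these instances $L=2$, and $G$ and $\Delta$ are bounded by absolute constants. Condition (4.1) holds as well. Comparing with Proposition 4.1 we obtain the following.

**Corollary 5.1.** *Let $H$ and $\varepsilon$ be as in Proposition 5.1. Consider the instances of (2.1) in arbitrary dimension with $L=2$ and with $G,\Delta$ bounded by a sufficiently large absolute constant. Up to factors depending only on $\alpha$, the optimal worst case number of calls needed to find an $\varepsilon$-stationary point is*

$$H^{\frac2{1+3\alpha}}\,\varepsilon^{-\frac{4(1+\alpha)}{1+3\alpha}},$$

*for both deterministic and randomized methods. The method with TSC attains it with $O(\varepsilon^{-2})$ gradients.*

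**Remark 5.1.** The point $(0,400)$ is interior to all the sets $\Omega_U$. A call on a line through it evaluates the gauge centered there, together with its gradient, and gives a separating hyperplane. The lower bound thus also applies to methods based on membership, separation or gauge oracles. It does not apply to linear minimization oracles. The proof requires a dimension of order at most $T^4$, and says nothing about the case of fixed dimension.

## 6 Conclusions

The SSC makes the number of gradients independent of the regularity of the boundary, but the number of retractions cannot be made so. On convex sets with $\alpha$-Hölder normal, short orthographic retractions lead to the exponent $(1+\alpha)/\alpha$, while the optimal exponent is $4(1+\alpha)/(1+3\alpha)$. The gain comes from the convexity of the set, which turns the search for a long and steep chord into a convex problem in one tangent hyperplane.

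We have not proved that the rates of Corollary 4.1 are optimal, and the TSC as stated requires $H$ and $\alpha$. Lower bounds under KL inequalities and a parameter free chain are natural next steps.

## 7 Appendix

### 7.1 Proof of Lemma 2.1

Let $W$ be the orthogonal projection of $\Omega-b$ on $J(b)^\perp$. The function $h=h_b$ is convex, nonnegative and lower semicontinuous on the compact set $W$, with $h(0)=0$. A vector $v\perp J(b)$ is a subgradient of $h$ at $u$ if and only if $J(b)+v\in N_\Omega(P(b,u))$. Since the unit normal is unique, $h$ is differentiable in the interior of $W$, and (2.3) holds there.

Call $u\in W$ *close* if $\|P(b,u)-b\|<2\rho$. For such a point (2.2) gives $\|J(P(b,u))-J(b)\|\le\frac12$, that is

$$\langle J(P(b,u)),J(b)\rangle\ge\tfrac78. \tag{7.1}$$

If $u$ were on the boundary of $W$, the normal at $P(b,u)$ would be orthogonal to $J(b)$. Hence close points are interior to $W$. They form an open set containing $0$, and they satisfy $\|\nabla h(u)\|\le1$ by (2.3) and (7.1).

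Fix a unit vector $e\perp J(b)$, and let $te$ be the first point of the ray through $e$ which is not close. Then $te\in W$, and $h(te)\le t$ by the gradient bound and lower semicontinuity. Thus $2\rho\le\|P(b,te)-b\|\le\sqrt2\,t$, so that $t>\rho$. All the points with $\|u\|\le\rho$ are therefore close.

Finally, on the unit vectors $\nu$ with $\langle\nu,J(b)\rangle\ge\frac78$, the map $\nu\mapsto\nu/\langle\nu,J(b)\rangle$ is Lipschitz with constant $\frac87+\frac{64}{49}<\frac52$. Since $P(b,\cdot)$ is $\sqrt2$-Lipschitz on the ball of radius $\rho$, inequality (2.4) follows from (2.2) and (2.3). ∎

### 7.2 Proof of Lemma 5.2

Recall that $\Phi+\frac12\|\cdot\|^2$ is convex and that $\mu<\frac12$. By the standard properties of the Moreau envelope (see, e.g., [10]), the minimum defining $E(u)$ is attained at a unique point $v=v(u)$, and $E$ is of class $C^1$ with

$$\nabla E(u)=\frac{u-v}{\mu}\in\partial\Phi(v). \tag{7.2}$$

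Let $v'=v(u')$ and $t=\|u-u'\|$. By (7.2) we have $\langle\nabla E(u)-\nabla E(u'),v-v'\rangle\ge-\|v-v'\|^2$, which gives $\|v-v'\|\le t/(1-\mu)\le2t$. Consequently

$$\langle\nabla E(u)-\nabla E(u'),u-u'\rangle\ge\frac{t^2}\mu\left(1-\frac1{1-\mu}\right)\ge-2t^2.$$

Hence $E+\|\cdot\|^2$ is convex, and so is $F+\|\cdot\|^2$. In the rest of the proof we use that $\nabla F(y)=s\nabla E(y/s)$.

**Property 1.** The function $\chi'+w'$ is 1-Lipschitz, and so is $\nabla Q$. We have

$$\|\nabla E(u)-\nabla E(u')\|\le\min(48M^2t,\ 10M+2t)\le48M^{1+\alpha}t^\alpha+2t.$$

The two bounds in the minimum come from (7.2) and (5.4) respectively, and the second inequality uses $\min(Mt,1)\le(Mt)^\alpha$. Rescaling gives the claim.

**Property 2.** A direct check shows that $|\chi'(a)+w'(a)-a|\le3$ for every $a\in\mathbb R$. By (7.2) and (5.4),

$$\|(1+\mu)\nabla E(u)-u\|=\|\nabla E(u)-v\|\le5M+3\sqrt T\le8\sqrt T.$$

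It suffices to multiply by $s$.

**Property 3.** By (7.2) and (5.3), applied at the point $v$,

$$v_i+\mu w'(v_i)=u_i+\mu\big(M\lambda_i\zeta'(v_i)+\Lambda_i|\chi'(v_i)|\big).$$

The last term lies between $0$ and $2M\mu=1/(8M)$, and $v_iw'(v_i)\ge0$. Therefore

$$|u_i|<\frac1{8M}\quad\Longrightarrow\quad|v_i|<\frac1{4M}. \tag{7.3}$$

If $|y_T|<\eta$ and $u=y/s$, then (7.3) gives $v_T\le2$. The claim follows from (5.5) and (7.2).

**Property 4.** Consider the convex set $Z_k=\{u\mid|u_i|<1/(8M)\text{ for all }i\ge k\}$. Let $u\in Z_k$ and $j>k$. By (7.3) and (5.2),

$$\Phi_k(v)-\Phi_j(v)=(j-k)-M(v_k-v_j)\ge\tfrac12.$$

Thus $j$ is not active at $v$, and $\lambda_j=0$. Since also $\chi'(v_j)=w'(v_j)=0$, equations (5.3) and (7.2) give $\partial_jE(u)=0$. On $Z_k$ the function $E$ is therefore independent of $u_{k+1},\dots,u_T$, which is the claim after rescaling. ∎
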